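# Stochastic Particle-Optimization Sampling without Isoperimetry: Non-Asymptotic Convergence at the Sharp Particle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic particle-optimization sampling (SPOS) combines Stein variational gradient descent with Langevin noise. Its published convergence rates require strong convexity or a log-Sobolev inequality, and give a marginal error of order $M^{-1/2}$ for $M$ particles. We remove these conditions and obtain the sharp rate in $M$. For every target with a Lipschitz score and every interaction strength, the time-averaged law of a particle has relative Fisher information $O(1/(Th)+M^{-2}+h)$ after $T$ steps of size $h$. The bound holds for the discrete algorithm with a shared minibatch, and its dependence on all parameters is explicit and polynomial. It gives a particle error $O(1/M)$ in total variation under a Poincaré inequality, and in Wasserstein distance at the last iterate under a log-Sobolev inequality. Gaussian targets show that the order in $M$ is optimal.

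## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [Welling and Teh, 2011] samples a distribution by discretizing a diffusion. Stein variational gradient descent (SVGD) [Liu and Wang, 2016] instead moves a set of interacting particles deterministically. The SPOS algorithm of Zhang et al. [2020] adds the two updates, with weight $\beta^{-1}$ on the Langevin part.

The main theorem of Zhang et al. assumes that the target $\pi$ is strongly log-concave and that $\beta$ is small. With $M$ particles, stepsize $h$ and batch size $B$, it bounds the error in the law $\mu_T$ of one particle after $T$ iterations:
$$W_1(\mu_T,\pi)=O\Big(M^{-1/2}+Md^{3/2}\sqrt{Th\,(B^{-1}+h)}+e^{-cTh}\Big).\tag{1}$$
The middle term grows with both $M$ and $T$. Priser et al. [2024] later proved long-time consistency for every $\beta$, without a rate. The strongest rates we know of are those of Banerjee and Kim [2026]. They treat every $\beta$ under a log-Sobolev inequality, in continuous time and with exact gradients. Their marginal error in $W_2$ and total variation is again $O(M^{-1/2})$.

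**Contributions.**

*i*) We bound the relative Fisher information of SPOS with a particle error $O(M^{-2})$, assuming only that the target has a Lipschitz score. No convexity, dissipativity or functional inequality is needed, so multimodal and heavy-tailed targets are covered (Theorems 4 and 5).

*ii*) The numerical error grows with neither $M$ nor $T$. It vanishes with the stepsize at a fixed batch size, although all particles share one minibatch.

*iii*) In the setting of (1), and more generally under a log-Sobolev inequality with any $\beta$, we obtain
$$W_2(\mu_T,\pi)=O\big(M^{-1}+\sqrt h+e^{-cTh}\big).$$

*iv*) The order in $M$ is optimal for every $\beta$. For small $\beta$ the particle error is optimal jointly in $M$, $d$ and $\beta$ (Theorem 7).

The proof follows the entropies of all marginals at once, as in Lacker [2023]. The main new step is Theorem 1, which closes this hierarchy using Fisher information alone. Appendix H credits the other ingredients.

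## 2 Preliminaries

**Notation.** The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, and $F=\nabla U$. We write $[n]=\{1,\dots,n\}$, $X_S=(X_i)_{i\in S}$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ are universal. All proofs are in the appendices.

### 2.1 Stochastic gradients and the Stein interaction

At iteration $k$ the algorithm sees a random vector field $G_k$ that estimates $F$, typically from a minibatch. For an even kernel $K$, the SVGD force exerted on $x$ by $y$ is
$$\Phi(x,y)=-K(x-y)F(y)+\nabla_yK(x-y)=-K(x-y)F(y)-\nabla K(x-y).$$

### 2.2 Divergences and functional inequalities

For $f=d\mu/d\nu$, let
$$\mathrm{KL}(\mu\|\nu)=\int\log f\,d\mu,\qquad I(\mu\|\nu)=\int|\nabla\log f|^2d\mu,\qquad \mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|.$$
All three are convex in $\mu$.

The target satisfies a *Poincaré inequality* with constant $C_P$ if $\mathrm{Var}_\pi g\le C_P\int|\nabla g|^2d\pi$ for all $g$. It satisfies a *log-Sobolev inequality* (LSI) with constant $\alpha$ if $I(\cdot\|\pi)\ge2\alpha\,\mathrm{KL}(\cdot\|\pi)$. Both pass to $\pi^{\otimes n}$ with the same constant.

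Every log-concave target satisfies a Poincaré inequality [Bobkov, 1999]. An $\alpha$-strongly convex $U$ gives the LSI, and the LSI implies [Otto and Villani, 2000]
$$W_1(\mu,\pi)^2\le W_2(\mu,\pi)^2\le(2/\alpha)\,\mathrm{KL}(\mu\|\pi).\tag{2}$$

## 3 Stochastic Particle-Optimization Sampling (SPOS)

Put $\gamma_k=h_k/\beta$. With independent standard Gaussian vectors $\xi_k^{(i)}$, the update is
$$\begin{aligned}\theta_{k+1}^{(i)}&=\theta_k^{(i)}+\gamma_kv_k^{(i)}+\sqrt{2\gamma_k}\,\xi_k^{(i)},\\ v_k^{(i)}&=-G_k(\theta_k^{(i)})-\frac\beta M\sum_{j=1}^M\Big[K(\theta_k^{(i)}-\theta_k^{(j)})G_k(\theta_k^{(j)})+\nabla K(\theta_k^{(i)}-\theta_k^{(j)})\Big].\end{aligned}\tag{3}$$
The kernel gradient has the repulsive sign of SVGD, as in Priser et al. [2024] and Banerjee and Kim [2026]. The term printed as $+\nabla K$ by Zhang et al. must be read as a gradient in $\theta^{(j)}$ for $\pi$ to be stationary in the mean-field limit.

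**Assumption 1.**

1.1. $F$ is $L$-Lipschitz.

1.2. $K\in C^2$ is even, nonnegative and positive semidefinite, with $K(0)=1$. For some $\eta>0$ and all $z$,
$$|\nabla K(z)|\le1/\eta,\qquad\|\nabla^2K(z)\|_{\rm op}\le2/\eta^2,\qquad|z|K(z)\le\eta.$$

**Assumption 2.**

2.1. The initial particles are i.i.d. with law $\mu_0$, which has a finite second moment and satisfies $\mathrm{KL}_0:=\mathrm{KL}(\mu_0\|\pi)<\infty$.

2.2. The fields $G_k$, the vectors $\xi_k^{(i)}$ and the initial particles are mutually independent. For all $k$ and $x$, $\mathbb EG_k(x)=F(x)$ and $\|G_k(\theta_k^{(1)})-F(\theta_k^{(1)})\|_4\le\sigma$.

**Remark 1.** *i*) Assumption 1.2 covers the RBF kernel $e^{-|z|^2/\eta^2}$ used by Zhang et al. and the inverse multiquadric kernel $(1+|z|^2/\eta^2)^{-1/2}$. *ii*) Assumption 2.2 holds for exact gradients, and whenever the gradient noise has a uniformly bounded fourth moment. *iii*) It also holds for minibatches of Lipschitz summands and small stepsizes when $U$ is strongly convex or dissipative. In that case $\sigma^2=O(1/B)$, uniformly in $M$ and $k$ (Appendix G).

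Throughout, we use
$$\lambda=1+\beta,\qquad\ell=L+d/\eta^2.$$

## 4 Non-Asymptotic Convergence Analysis

Assumptions 1 and 2 are in force from now on, and $M\ge2$.

### 4.1 Basic setup and extra notation

Let $t_k=\sum_{j<k}\gamma_j$. For $t=t_k+s$ with $0<s\le\gamma_k$, abbreviate $x_i=\theta_k^{(i)}$, $v_i=v_k^{(i)}$ and $Z_i=\xi_k^{(i)}$, and interpolate by
$$X_i=x_i+sv_i+\sqrt{2s}\,Z_i.$$
The particles are exchangeable. Let $\rho_t^n$ be the law of $X_{[n]}$, and define
$$H_n(t)=\tfrac1n\mathrm{KL}(\rho_t^n\|\pi^{\otimes n}),\qquad J_n(t)=\tfrac1nI(\rho_t^n\|\pi^{\otimes n}).$$
For $n>M$ set $H_n=H_M$ and $J_n=J_M$. Our results concern
$$\mu_T^r=\rho_{t_T}^r,\qquad\bar\mu_T^r=\frac1{t_T}\int_0^{t_T}\rho_t^r\,dt.$$
We omit $r$ when $r=1$. One samples from $\bar\mu_T^r$ by stopping (3) at a uniformly random time, shortening the last step accordingly.

Since $F$ may be unbounded, $\Phi$ need not be Lipschitz. We therefore compare it with a damped force, which appears only in the analysis. Let $A\ge2$ be a constant to be fixed in Appendix D, and suppose that
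$$\epsilon:=A^2\lambda^6\ell s\le1.$$
Define
$$R=\frac{\eta}{A\lambda^2s},\qquad\chi=\Big(1+\frac{|F|^2}{R^2}\Big)^{-1/2},\qquad w=1-\chi^2.$$
The SVGD force of the kernel $\chi(x)\chi(y)K(x-y)$ is
$$\tilde\Phi(x,y)=\chi(x)\chi(y)\Phi(x,y)+\chi(x)K(x-y)\nabla\chi(y).$$
Set $b=\frac1M\sum_j\Phi(x_1,x_j)$ and $\tilde b=\frac1M\sum_j\tilde\Phi(X_1,X_j)$. Let $\zeta_i=v_i-\mathbb E[v_i\mid x]$ be the gradient noise, and let
$$u=\nabla_1\log\frac{d\rho_t^n}{d\pi^{\otimes n}}(X_{[n]}).$$
Appendix A shows that, for $n\le M$ and almost every $t$,
$$H_n'=-J_n+\beta\,\mathbb E[u\cdot\tilde b]+\mathbb E[u\cdot\mathcal D]+\mathbb E[u\cdot\zeta_1],\qquad\mathcal D=F(X_1)-F(x_1)+\beta(b-\tilde b).\tag{4}$$
The last three terms come from the interaction, the discretization and the minibatch.

### 4.2 Bounds with stochastic particle approximation

**Theorem 1.** Let $D=3J_1+9d\ell$. For $1\le n\le M$,
$$\mathbb E[u\cdot\tilde b]\le\sqrt{J_n(J_{n+1}-J_n)}+\frac{J_n+\sqrt{J_nD}}{M}+\frac{(n-1)D}{M(M-1)}.$$

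**Remark 2.** The only term without a factor $1/M$ contains the increment $J_{n+1}-J_n$. A slowly decaying average over $n$ makes such increments small relative to $J_n$, so $\beta$ need not be small. No entropy appears on the right, so no functional inequality is needed.

### 4.3 Bounds with a numerical solution

**Theorem 2.** Let $Q=J_1+d\ell+\sigma^4/\ell$. For $1\le n\le M$, with $C$ independent of $A$,
$$\mathbb E[u\cdot\mathcal D]\le C\sqrt{J_n(A^{-2}J_1+\epsilon Q)},\qquad\mathbb E[u\cdot\zeta_1]\le\sqrt{2sn\lambda^4\sigma^4J_n}.$$

The factor $n$ reflects the shared minibatch. It is harmless because the analysis of $r$ particles puts most of its weight on levels $n\lesssim r+\beta^2$.

### 4.4 The overall non-asymptotic bounds

For $1\le r\le M$, define the particle error and the numerical coefficient
$$\mathsf P_r=\frac{d\ell\,[\beta^2\lambda+\beta(r-1)]}{M^2},\qquad\mathsf N_r=\lambda^6(d\ell^2+r\sigma^4).$$
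Let $q=16\beta^2/(1+16\beta^2)$ and $a_n=(1-q)q^{n-r}$ for $n\ge r$. Put
$$\mathcal H=\sum_{n\ge r}a_nH_n,\qquad\mathcal J=\sum_{n\ge r}a_nJ_n.$$

**Theorem 3.** There is a universal constant $C_0$ such that the following holds whenever
$$M\ge C_0\lambda\qquad\text{and}\qquad\gamma_k\le(C_0\lambda^6\ell)^{-1}\ \text{ for all }k.\tag{5}$$
We have $H_r\le\mathcal H$, $J_r\le\mathcal J$ and $\mathcal H(0)=\mathrm{KL}_0$. For almost every $t\in(t_k,t_{k+1})$,
$$\mathcal H'\le-\tfrac14\mathcal J+C(\mathsf P_r+\gamma_k\mathsf N_r).\tag{6}$$

Integrating (6) gives the main results.

**Theorem 4 (Fixed Stepsize).** Let $\beta>0$ be arbitrary, let $\gamma_k=\gamma=h/\beta$, and assume (5). The following hold for all $T\ge1$ and $1\le r\le M$.

(a) With no further condition on $\pi$,
$$\frac1rI(\bar\mu_T^r\|\pi^{\otimes r})\le\mathsf B_r:=\frac{4\,\mathrm{KL}_0}{\gamma T}+C(\mathsf P_r+\gamma\mathsf N_r).$$

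(b) Under a Poincaré inequality, $\mathrm{TV}(\bar\mu_T^r,\pi^{\otimes r})^2\le rC_P\mathsf B_r/4$.

(c) Under an LSI, the last iterate satisfies
$$\frac1r\mathrm{KL}(\mu_T^r\|\pi^{\otimes r})\le e^{-\alpha\gamma T/2}\,\mathrm{KL}_0+\frac C\alpha(\mathsf P_r+\gamma\mathsf N_r).$$
In particular,
$$W_2(\mu_T,\pi)\le\sqrt{\frac{2\,\mathrm{KL}_0}\alpha}\,e^{-\alpha\gamma T/4}+\frac C\alpha\left(\frac{\beta\sqrt{\lambda d\ell}}M+\lambda^3\sqrt{\gamma(d\ell^2+\sigma^4)}\right).\tag{7}$$

**Theorem 5 (Decreasing Stepsize).** Assume (5).

(a) With no further condition on $\pi$,
$$\frac1rI(\bar\mu_T^r\|\pi^{\otimes r})\le\frac1{t_T}\int_0^{t_T}J_r\,dt\le\frac{4\,\mathrm{KL}_0+C\mathsf N_r\sum_{k<T}\gamma_k^2}{t_T}+C\mathsf P_r.$$

(b) Under an LSI, take $\gamma_k=4/(\alpha(k+k_0))$, with $k_0\ge1$ large enough for (5). Then
$$\frac1r\mathrm{KL}(\mu_T^r\|\pi^{\otimes r})\le\frac{k_0^2\,\mathrm{KL}_0}{(T+k_0)^2}+\frac{C\mathsf N_r}{\alpha^2(T+k_0)}+\frac{C\mathsf P_r}\alpha.$$

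**Corollary 6.** Fix $\pi$, $K$, $\mu_0$, $\beta$ and $\sigma$. Along any sequence of fixed-stepsize runs with $\gamma T\to\infty$ and $\gamma T(M^{-2}+\gamma)$ bounded, $\mathrm{TV}(\bar\mu_T,\pi)\to0$.

**Remark 3.** *i*) For fixed $\beta$ and $\varepsilon^2\le d\ell$, Theorem 4(a) gives $I(\bar\mu_T\|\pi)\le\varepsilon^2$ with
$$M=O\big(\sqrt{d\ell}/\varepsilon\big),\qquad T=O\big(1+\mathrm{KL}_0\,(d\ell^2+\sigma^4)/\varepsilon^4\big).$$
When $\eta^2\ge d/L$ and $\sigma=0$, this is the iteration count that Balasubramanian et al. [2022] obtain for non-interacting Langevin Monte Carlo.

*ii*) Unlike (1), the bound (7) decreases in both $M$ and $T$.

*iii*) Zhang et al. also consider $h_k=h_0/(k+1)$ with growing batches, and their bound retains a term proportional to $M$. For the same schedule with a constant batch size, only $C\mathsf P_r$ remains in Theorem 5(a) as $T\to\infty$.

*iv*) Small Fisher information does not certify the relative weights of well-separated modes. This is why the rates in Theorem 4(b,c) involve $C_P$ and $\alpha$.

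## 5 Sampling a Gaussian Distribution

The particle error cannot be improved, even for the simplest target.

**Theorem 7.** Let $\pi=\mathcal N(0,I_d)$, and use exact gradients and a fixed stepsize. There are universal constants $c,\beta_0,M_0>0$ such that
$$\liminf_{T\to\infty}I(\bar\mu_T\|\pi)\ge c\,\frac{\beta^2d}{M^2},\qquad\limsup_{T\to\infty}W_1(\mu_T,\pi)\ge c\,\frac{\beta\sqrt d}M$$
in each of the following cases.

(a) The dimension is arbitrary, $\eta^2\ge d$, $\beta\le\beta_0$, $M\ge M_0$ and $\gamma\le\beta^3/M^2$.

(b) The parameter $\beta>0$ is arbitrary, $K(z)=e^{-|z|^2}$, $d\ge d_0(\beta)$, $M\ge M_1(\beta,d)$ and $\gamma\le M^{-3}$.

In case (a), these bounds match Theorem 4(a) and (7) up to universal constants.

## 6 Conclusion

The particle error of SPOS in relative Fisher information is $O(M^{-2})$ for every target with a Lipschitz score, and this order is sharp. Isoperimetry is needed only to convert the estimate into rates in other metrics. We do not claim that the dependence on the stepsize is optimal, nor that the powers of $\beta$ are optimal when $\beta$ is large. Deterministic SVGD, which corresponds to $\beta=\infty$, is not covered.

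## Appendix A. Auxiliary Lemmas

Write $F_i=F(X_i)$, $\chi_i=\chi(X_i)$ and $w_i=w(X_i)$. Each $X_S$ has a smooth positive density $p_S$, so Lipschitz functions are almost surely differentiable at $X_S$. The definitions give
$$1-\chi\le w\le\frac{|F|}R,\qquad w\le\frac{|F|^2}{R^2},\qquad\chi|F|=R\sqrt w,\qquad|\chi(x)-\chi(y)|\le\frac{|F(x)-F(y)|}R.\tag{8}$$
They also give
$$\frac d{R^2}\le\frac{\epsilon s}{\lambda^2},\qquad\frac{\lambda^2L^2}{R^2}\le\epsilon\ell.\tag{9}$$

For $i\in S$, let $u_i^S=\nabla_i\log p_S(X_S)+F_i$. Thus $u=u_1^{[n]}$, and $\mathbb E|u_i^S|^2=J_{|S|}$ by exchangeability.

**Lemma 8.** For $i\in S\subset S'$,
$$u_i^S=F_i-\frac{\mathbb E[Z_i\mid X_S]}{\sqrt{2s}},\qquad\mathbb E|u_i^{S'}-u_i^S|^2=J_{|S'|}-J_{|S|}.\tag{10}$$
For every Lipschitz function $g=g(X_S)$,
$$\mathbb E[\nabla_ig-F_ig\mid X_{S\setminus\{i\}}]=-\mathbb E[g\,u_i^S\mid X_{S\setminus\{i\}}].\tag{11}$$
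Both $J_n$ and $H_n$ are nondecreasing in $n$.

*Proof.* Differentiating the Gaussian mixture $p_S$ gives the first identity, which is Tweedie's formula. It implies $u_i^S=\mathbb E[u_i^{S'}\mid X_S]$. The second identity and the monotonicity of $J_n$ follow by orthogonality.

Gaussian integration by parts in $Z_i$, conditionally on $x$, $v$ and $(Z_j)_{j\ne i}$, replaces $\nabla_ig$ by $gZ_i/\sqrt{2s}$. The tower property then gives (11).

By the chain rule, $H_n$ is the average over $j\le n$ of $\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_j\mid X_{[j-1]})\|\pi)$. These terms are nondecreasing in $j$, by convexity and exchangeability. ∎

**Lemma 9.** We have
$$\mathbb E|F_1|^2\le J_1+2dL,\qquad\mathbb E[w_1|F_1|^2]\le J_1+6dL\,\mathbb Ew_1.$$

*Proof.* For a Lipschitz vector field $V$, (11) gives
$$\mathbb E[F_1\cdot V(X_1)]=\mathbb E[\operatorname{div}V(X_1)]+\mathbb E[u_1^{\{1\}}\cdot V(X_1)].$$
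Take $V=wF$, which is Lipschitz. Since $|\nabla w||F|\le2Lw$, we have $\operatorname{div}V\le3dLw$. The last expectation is at most $\frac12J_1+\frac12\mathbb E[w_1|F_1|^2]$, and rearranging proves the second bound. The first follows in the same way from $V=F$ and $\operatorname{div}F\le dL$. ∎

We use two standard facts [Ambrosio et al., 2008, Sections 10.1 and 10.4].

- *Chain rule.* Let $\nu$ have a Lipschitz score. Let $s\mapsto Y_s$ be $C^1$ in $L^2$ on a compact interval, with laws $\nu_s$ such that $I(\nu_s\|\nu)$ is bounded. Then $\mathrm{KL}(\nu_s\|\nu)$ is absolutely continuous, with derivative $\mathbb E[\nabla\log\frac{d\nu_s}{d\nu}(Y_s)\cdot\dot Y_s]$ almost everywhere.
- *Displacement convexity.* For densities $p,p'$ with finite second moments,
$$\int p\log p\le\int p'\log p'+W_2(p,p')\Big(\int\frac{|\nabla p|^2}p\Big)^{1/2}.$$

**Lemma 10.** The function $H_n$ is finite and locally absolutely continuous on $(t_k,t_{k+1}]$, and it satisfies (4). Moreover, $\limsup_{s\downarrow0}H_n(t_k+s)\le H_n(t_k)$.

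*Proof.* By induction on $k$, both $x$ and $v$ are square integrable. The density of $X_{[n]}$ is bounded and $U$ grows at most quadratically, so $H_n$ is finite. By (10), $J_n$ is bounded when $s$ stays away from $0$. The chain rule, exchangeability and (10) give
$$H_n'=\mathbb E\big[u\cdot(v_1+Z_1/\sqrt{2s})\big]=-J_n+\mathbb E[u\cdot(F_1+v_1)].$$
Substituting $v_1=-F(x_1)+\beta b+\zeta_1$ yields (4).

For the last claim, let $p$, $p'$ and $p^0$ be the densities of $X_{[n]}$, $(x+\sqrt{2s}Z)_{[n]}$ and $x_{[n]}$. Then
$$W_2(p,p')\le s\|v_{[n]}\|_2,\qquad\int\frac{|\nabla p|^2}p\le\frac{nd}{2s},\qquad\int p'\log p'\le\int p^0\log p^0.$$
Displacement convexity therefore gives $\int p\log p\le\int p^0\log p^0+O(\sqrt s)$. Finally, $\mathbb EU(X_1)\to\mathbb EU(x_1)$ as $s\downarrow0$. ∎

## Appendix B. Proof of Theorem 1

By Bochner's theorem, $K(z)=\int\cos(\omega\cdot z)\,\Lambda(d\omega)$ for a probability measure $\Lambda$, and
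$$\int|\omega|^2d\Lambda=-\Delta K(0)\le2d/\eta^2.$$
In the Hilbert space $\mathbb H=L^2(\Lambda;\mathbb R^2)$, define
$$\psi(y)=\chi(y)\,(\cos\omega\cdot y,\ \sin\omega\cdot y),\qquad\Xi(y)=\nabla\psi(y)-F(y)\psi(y)\in\mathbb H^d.$$
Write $\psi_j=\psi(X_j)$ and $\Xi_j=\Xi(X_j)$. Then $\|\psi_j\|\le1$ and
$$u\cdot\tilde\Phi(X_1,X_j)=\langle u\psi_1,\Xi_j\rangle.$$
By (8), (9) and Lemma 9,
$$\mathbb E\|\Xi_1\|^2\le3\big(\mathbb E|F_1|^2+2d/\eta^2+L^2/R^2\big)\le D.$$
Applying (11) for each $\omega$ gives, for $i\in S$,
$$\mathbb E[\Xi_i\mid X_{S\setminus\{i\}}]=-\mathbb E[u_i^S\psi_i\mid X_{S\setminus\{i\}}].\tag{12}$$
We also use an elementary fact. If $Y_1,\dots,Y_N$ are exchangeable square-integrable vectors in a Hilbert space, then expanding $\mathbb E\|\sum_iY_i\|^2\ge0$ gives
$$-(N-1)\,\mathbb E\langle Y_1,Y_2\rangle\le\mathbb E\|Y_1\|^2.\tag{13}$$

Now split the sum $M\,\mathbb E[u\cdot\tilde b]=\sum_j\mathbb E\langle u\psi_1,\Xi_j\rangle$ into three parts.

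*The term $j=1$.* By Cauchy–Schwarz, it is at most $\sqrt{J_nD}$.

*The terms $2\le j\le n$.* Apply (12) with $i=1$ and $S=[n]$, and then (13) to $\Xi_1,\dots,\Xi_M$:
$$\mathbb E\langle u\psi_1,\Xi_j\rangle=-\mathbb E\langle\Xi_1,\Xi_j\rangle\le\frac D{M-1}.$$

*The terms $j>n$.* These occur only if $n<M$, and they are all equal. Let $S_0=\{2,\dots,n\}$, and for $i\notin S_0$ put $V_i=u_i^{S_0\cup\{i\}}\psi_i$. These $M-n+1$ vectors are exchangeable, with $V_1=u\psi_1$ and $\mathbb E\|V_1\|^2\le J_n$.

Since $V_1$ is a function of $X_{[n]}$, (12) and (10) give
$$\mathbb E\langle V_1,\Xi_{n+1}\rangle=-\mathbb E\langle V_1,u_{n+1}^{[n+1]}\psi_{n+1}\rangle\le-\mathbb E\langle V_1,V_{n+1}\rangle+\sqrt{J_n(J_{n+1}-J_n)}.$$
By (13), the $M-n$ terms therefore sum to at most
$$J_n+(M-n)\sqrt{J_n(J_{n+1}-J_n)}.$$

Adding the three parts and dividing by $M$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

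The implicit constants in this appendix do not depend on $A$. Put $\Delta_i=X_i-x_i$. Since $0\le K\le1$, Assumption 2.2 gives $\|\zeta_i\|_4\le\lambda\sigma$. Note also that $\sigma^2\le Q$ and, by Lemma 9, $\mathbb E|F_1|^2\le2Q$.

**Step 1: moments.** From (3),
$$|v_i|\le|F(x_i)|+\frac\beta M\sum_l|F(x_l)|+\frac\beta\eta+|\zeta_i|,\qquad|F(x_l)|\le|F_l|+L|\Delta_l|.\tag{14}$$
Hence
$$\|v_1\|_2\le\lambda\big(\|F_1\|_2+Ls\|v_1\|_2+L\sqrt{2sd}+1/\eta+\sigma\big).$$
Since $\lambda Ls\le1/4$, we can absorb the term in $\|v_1\|_2$ on the right. Using also $\mathbb E|\Delta_1|^2=s^2\mathbb E|v_1|^2+2sd$, we get
$$\mathbb E|v_1|^2\lesssim\lambda^2Q,\qquad\mathbb E|\Delta_1|^2\lesssim sQ/\ell,\qquad\mathbb E|F(x_1)|^2\lesssim Q.\tag{15}$$
Next, $|F_j|\le|F(x_j)|+Ls|v_j|+L\sqrt{2s}|Z_j|$, and $Z$ is independent of $(x,v)$. So for all $i,j$,
$$\mathbb E[|Z_i|^2|F_j|^2]\lesssim dQ.\tag{16}$$

**Step 2: weighted moments.** By (8) and (9),
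$$d\ell\,\mathbb Ew_1\le2d\ell Q/R^2\le2\epsilon^2Q.$$
Since $w$ increases with $|F|$, we have $w_j|F_l|^2\le w_j|F_j|^2+w_l|F_l|^2$. Lemma 9 then gives
$$\mathbb E[w_j|F_l|^2]\lesssim J_1+\epsilon Q.$$
By Cauchy–Schwarz and $\sigma^4/\ell\le Q$,
$$\mathbb E[w_j|\zeta_i|^2]\le\lambda^2\sigma^2(\mathbb Ew_1)^{1/2}\lesssim\lambda^2\epsilon Q.$$
Also $L^2\mathbb E|\Delta_l|^2+\eta^{-2}\mathbb Ew_1\lesssim\epsilon Q$. Inserting these bounds in (14) gives, for all $i,j$,
$$\mathbb E[w_j|v_i|^2]\lesssim\lambda^2(J_1+\epsilon Q).\tag{17}$$

**Step 3: comparison of the two forces.** Fix $j$. Let $K^0,\nabla K^0$ denote values at $x_1-x_j$, and $K^s,\nabla K^s$ values at $X_1-X_j$. Put $\delta=|\Delta_1|+|\Delta_j|$. Direct expansion gives
$$\Phi(x_1,x_j)-\tilde\Phi(X_1,X_j)=-K^0w_1F_1+\mathcal R_j,$$
where
$$\begin{aligned}\mathcal R_j={}&K^0(F_j-F(x_j))+(K^s-K^0)\chi_1\chi_jF_j+K^0\big[w_1(F_1-F_j)+\chi_1(\chi_j-\chi_1)F_j\big]\\&+(\nabla K^s-\nabla K^0)-(1-\chi_1\chi_j)\nabla K^s-\chi_1K^s\nabla\chi(X_j).\end{aligned}$$
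By (8), the square bracket has norm at most
$$|F_1-F_j|\,\min\{3,\ (|F_1|+|F_j|)/R\}.$$
To obtain the constant $3$, write $F_j=F_1+(F_j-F_1)$ and use $\chi_1|F_1|\le R$.

Assumption 1 gives $K^0|F_1-F_j|\le L\eta+L\delta$. The third term of $\mathcal R_j$ is thus bounded by $L\eta(|F_1|+|F_j|)/R+3L\delta$. Bounding the other five terms by Assumption 1 and (8), we obtain
$$|\mathcal R_j|\le4\ell\delta+\frac{\delta\chi_j|F_j|}\eta+\frac{\ell\eta(|F_1|+|F_j|)}R+\frac LR.\tag{18}$$

Multiply (18) by $\beta$. By (15), the definition of $R$ and (9), the first, third and fourth terms then have second moment $\lesssim\epsilon Q$.

For the second term, use
$$\delta\le s(|v_1|+|v_j|)+\sqrt{2s}\,(|Z_1|+|Z_j|).$$
On the drift part use $\chi_j^2|F_j|^2=R^2w_j$ and (17). On the Gaussian part use (16). This gives
$$\frac{\beta^2}{\eta^2}\mathbb E[\delta^2\chi_j^2|F_j|^2]\lesssim\frac{\lambda^4s^2R^2}{\eta^2}(J_1+\epsilon Q)+\frac{\lambda^2sdQ}{\eta^2}\lesssim A^{-2}J_1+\epsilon Q.$$
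Finally, $\mathbb E|F_1-F(x_1)|^2\lesssim\epsilon Q$ by (15). Averaging over $j$, we conclude that
$$\mathcal D=-\beta\kappa w_1F_1+\mathcal R,\qquad\mathbb E|\mathcal R|^2\lesssim A^{-2}J_1+\epsilon Q,\tag{19}$$
where $\kappa=\frac1M\sum_jK(x_1-x_j)\in[0,1]$.

**Step 4: the term $-\beta\kappa w_1F_1$.** It contributes positively to $\mathbb E[u\cdot\mathcal D]$ only where $u\cdot F_1<0$, and there $|F_1|\le|F_1-u|$. Using $w_1\le|F_1|/R$, then (10) and conditional Jensen, we find
$$-\beta\,\mathbb E[\kappa w_1F_1\cdot u]\le\frac\beta R\,\mathbb E\big[|u|\,|F_1|\,|F_1-u|\big]\le\frac\beta R\sqrt{J_n\,\frac{\mathbb E[|F_1|^2|Z_1|^2]}{2s}}.$$
By (16) and (9), this is $\lesssim\sqrt{J_n\epsilon Q}$. Together with (19) and Cauchy–Schwarz, it proves the first bound of the theorem.

**Step 5: the minibatch.** Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $x$. Let $g$ be the density of $X_{[n]}$ given $(x,\zeta)$, and let $g'$ be the same density with $\zeta'$ in place of $\zeta$. Both are Gaussian with covariance $2sI$, and their means differ by $s(\zeta-\zeta')_{[n]}$. Hence
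$$\int(\sqrt g-\sqrt{g'})^2=2\Big(1-e^{-s|(\zeta-\zeta')_{[n]}|^2/16}\Big)\le\frac s8\,|(\zeta-\zeta')_{[n]}|^2.$$
Regard $u$ as a deterministic function on $\mathbb R^{nd}$. Since $\mathbb E[\zeta_1\mid x,\zeta']=0$,
$$\begin{aligned}\mathbb E[u\cdot\zeta_1]&=\mathbb E\Big[\zeta_1\cdot\int u\,(g-g')\Big]\\&\le\Big(\frac s8\,\mathbb E\big[|\zeta_1|^2|(\zeta-\zeta')_{[n]}|^2\big]\Big)^{1/2}\Big(2\,\mathbb E\int|u|^2(g+g')\Big)^{1/2}\\&\le\Big(\frac s8\cdot4n\lambda^4\sigma^4\Big)^{1/2}(4J_n)^{1/2}.\end{aligned}$$
This is the second bound. ∎

## Appendix D. Proof of Theorem 3

Suppose that $M\ge\max\{2,\beta\}$ and $\epsilon\le1$. Insert Theorems 1 and 2 into (4). Apply $\sqrt{J_ny}\le J_n/16+4y$ to each of the four square roots, and use $J_1\le J_n$. For a universal $C_1\ge1$ independent of $A$, we get
$$H_n'\le-\tfrac34J_n+4\beta^2(J_{n+1}-J_n)+C_1\Big(\frac\beta M+\frac1{A^2}+\epsilon\Big)J_n+e_n,$$
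where
$$e_n=C_1\Big[d\ell\,\frac{\beta^2+\beta(n-1)}{M^2}+A^2\lambda^6\gamma_k(d\ell^2+\sigma^4)+n\lambda^4\gamma_k\sigma^4\Big].$$

Fix $A^2=12C_1$ and $C_0=(12C_1)^2$. Under (5), each of $\beta/M$, $A^{-2}$ and $\epsilon$ is at most $1/(12C_1)$. Therefore
$$H_n'\le-\tfrac12J_n+4\beta^2(J_{n+1}-J_n)+e_n.\tag{20}$$
This also holds for $n>M$, by our convention and because $e_n$ increases with $n$.

Multiply (20) by $a_n$ and sum over $n\ge r$. Since $a_n=a_{n+1}/q$,
$$4\beta^2\sum_{n\ge r}a_n(J_{n+1}-J_n)\le4\beta^2(q^{-1}-1)\mathcal J=\tfrac14\mathcal J.$$
The weights sum to one and have mean $r+16\beta^2$. Since $e_n$ is affine in $n$,
$$\sum_{n\ge r}a_ne_n\lesssim\mathsf P_r+\gamma_k\mathsf N_r.$$
This proves (6).

Lemma 8 gives $H_r\le\mathcal H$ and $J_r\le\mathcal J$. Independence at time zero gives $\mathcal H(0)=\mathrm{KL}_0$. ∎

## Appendix E. Proofs of Theorems 4 and 5 and Corollary 6

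The function $\mathcal H$ is a convex combination of $H_r,\dots,H_M$. By Lemma 10, inequality (6) can therefore be integrated across the grid points.

**Theorems 5(a) and 4(a).** Integration and $\mathcal H\ge0$ give
$$\frac14\int_0^{t_T}J_r\,dt\le\mathrm{KL}_0+C\mathsf P_rt_T+C\mathsf N_r\sum_{k<T}\gamma_k^2.$$
Both statements follow from the convexity of $I$.

**Theorem 4(b).** Let $f=d\bar\mu_T^r/d\pi^{\otimes r}$. Le Cam's inequality and the Poincaré inequality give
$$\mathrm{TV}^2\le1-\Big(\int\sqrt f\,d\pi^{\otimes r}\Big)^2=\mathrm{Var}_{\pi^{\otimes r}}\sqrt f\le\frac{C_P}4\,I(\bar\mu_T^r\|\pi^{\otimes r}).$$

**Theorem 4(c).** The LSI gives $\mathcal J\ge2\alpha\mathcal H$, so
$$\mathcal H'\le-\frac\alpha2\mathcal H+C(\mathsf P_r+\gamma_k\mathsf N_r).\tag{21}$$
Gronwall's lemma gives the entropy bound, and (2) gives (7).

**Theorem 5(b).** Let $y_k=(\mathcal H(t_k)-2C\mathsf P_r/\alpha)_+$ and $j=k+k_0$. By (21),
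$$y_{k+1}\le e^{-2/j}y_k+C\mathsf N_r\gamma_k^2.$$
Since $e^{-1/j}\le j/(j+1)$, this implies
$$(j+1)^2y_{k+1}\le j^2y_k+64C\mathsf N_r/\alpha^2.$$
Summing over $k<T$ proves the claim.

**Corollary 6.** The hypotheses force $M\to\infty$ and $\gamma\to0$, so (5) eventually holds. Let $f=d\bar\mu_T/d\pi$. By (6) and convexity, $\int f\log f\,d\pi$ stays bounded, so these densities are uniformly integrable.

By Theorem 4(a), $\int|\nabla\sqrt f|^2d\pi\to0$. The density of $\pi$ is continuous and positive. Rellich's theorem on balls therefore shows that every subsequence has a further subsequence along which $\sqrt f$ converges almost everywhere to a constant. By uniform integrability, $f$ then converges in $L^1(\pi)$, and the constant must be $1$. ∎

## Appendix F. Proof of Theorem 7

Here $F(x)=x$, $L=1$ and $\sigma=0$. Take $\beta_0\le1$, and take $M_0$ and $M_1$ large enough that (5) holds. For a function $y$ of time, write
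$$\langle y\rangle=\limsup_{T\to\infty}\frac1{t_T}\int_0^{t_T}y\,dt.$$

For $z=(z_1,\dots,z_d)$, let $\phi(z)=-\sum_ae^{-z_a^2/2}$. This function is bounded, and $|\nabla\phi|\le\sqrt d$. Define
$$g(z)=\Delta\phi(z)-\Big(1+\frac\beta M\Big)z\cdot\nabla\phi(z)=\sum_a\Big(1-\Big(2+\frac\beta M\Big)z_a^2\Big)e^{-z_a^2/2}.$$
Then $g$ is $C\sqrt d$-Lipschitz, and a Gaussian integral gives
$$\int g\,d\pi=-2^{-3/2}\,\frac{\beta d}M.\tag{22}$$

We have $\frac d{dt}\mathbb E\phi(X_1)=\mathbb E[\nabla\phi(X_1)\cdot v_1+\Delta\phi(X_1)]$. Replace $v_1$ by the same drift evaluated at $X$, and call the resulting error $\mathcal E$. The self-interaction is $\Phi(z,z)=-z$, and (11) applies to the terms $j\ne1$. This gives
$$\frac d{dt}\mathbb E\phi(X_1)=\mathbb Eg(X_1)-\beta\,\frac{M-1}M\,\mathbb E\big[K(X_1-X_2)\,\nabla\phi(X_1)\cdot u_2^{[2]}\big]+\mathcal E.$$
With $\delta$ as in Appendix C,
$$|\Phi(x_1,x_j)-\Phi(X_1,X_j)|\le\delta\,(2\ell+|F_j|/\eta).$$
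Hence, by (15) and $Q\ge d\ell$,
$$|\mathcal E|\lesssim\lambda\sqrt d\,\sqrt{\gamma Q/\ell}\,\big(\ell+\sqrt Q/\eta\big)\lesssim\lambda\sqrt\gamma\,Q.$$
Since $\phi$ is bounded, averaging in time yields
$$\limsup_{T\to\infty}\Big|\int g\,d\bar\mu_T\Big|\le\beta\sqrt{d\,\langle J_2\rangle\,\langle\mathbb EK(X_1-X_2)^2\rangle}+C\lambda\sqrt\gamma\,\langle Q\rangle.\tag{23}$$

*Case (a).* Here $\ell\le2$ and $\lambda\le2$. Theorem 5(a) gives $\langle J_2\rangle\lesssim\beta d/M^2$, and hence $\langle Q\rangle\lesssim d$. The right side of (23) is therefore $\lesssim\sqrt{\beta_0}\,\beta d/M$.

*Case (b).* Here $\ell=1+d$. Fix $\beta$ and $d$, and let $M\to\infty$. Theorem 5(a) gives
$$\langle J_2\rangle\lesssim\lambda^3d^2/M^2+o(M^{-2}).$$
Under $\pi^{\otimes2}$ the mean of $K(X_1-X_2)^2$ is $3^{-d}$. Theorem 4(b) with $r=2$ then gives $\langle\mathbb EK(X_1-X_2)^2\rangle\le3^{-d}+o(1)$. Since $\sqrt\gamma=o(1/M)$, the right side of (23) is
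$$\lesssim(\lambda^3d\,3^{-d})^{1/2}\,\frac{\beta d}M+o(1/M).$$

Choose $\beta_0$ small in case (a). In case (b), choose $d_0$ and then $M_1$ large. In either case the right side of (23) is at most half the absolute value of (22). Since $g$ is $C\sqrt d$-Lipschitz,
$$\liminf_{T\to\infty}W_1(\bar\mu_T,\pi)\ge c\,\beta\sqrt d/M.$$
The Gaussian LSI and (2) give $I\ge W_1^2$, which proves the first claim.

For the second claim, convexity of $W_1$ and (15) give
$$\limsup_TW_1(\bar\mu_T,\pi)\le\limsup_TW_1(\mu_T,\pi)+C\sqrt{\gamma\langle Q\rangle}.$$
The last term is $\lesssim\beta^{3/2}\sqrt d/M$ in case (a) and $o(1/M)$ in case (b). It is absorbed by decreasing $\beta_0$ or increasing $M_1$. ∎

## Appendix G. Uniform Moment Bounds for Minibatches

When $F$ is a finite sum of Lipschitz fields, the minibatch estimator satisfies
$$\|G_k(z)-F(z)\|_4\le\sigma_0(1+|z|)/\sqrt B\tag{24}$$
for some $\sigma_0$ independent of $B$.

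**Lemma 11.** Keep Assumptions 1 and 2, but replace the bound by $\sigma$ with (24). Suppose that $z\cdot F(z)\ge m|z|^2-m_0$ for some $m>0$ and $m_0\ge0$, and that $\mu_0$ has a finite fourth moment. Then there are $\gamma_*,C_*>0$, independent of $M$ and $B$, such that Assumption 2.2 holds with $\sigma^2=C_*/B$ whenever $\sup_k\gamma_k\le\gamma_*$.

*Proof.* In this proof $C$ may depend on the fixed problem parameters, but not on $M$, $B$, $k$ or the stepsizes. Since $K(x-y)|F(x)-F(y)|\le L\eta$,
$$\mathbb E[v_1\mid x]=-(1+\beta\kappa)F(x_1)+y_1,\qquad|y_1|\le\beta\ell\eta.$$
Hence
$$x_1\cdot\mathbb E[v_1\mid x]\le-m|x_1|^2+\lambda m_0+\beta\ell\eta|x_1|.$$
Exchangeability and (24) give $\|v_1\|_4\le C(1+\|x_1\|_4)$.

Let $S_k=\mathbb E|\theta_k^{(1)}|^4$. Apply the inequality
$$|x+\Delta|^4\le|x|^4+4|x|^2x\cdot\Delta+8|x|^2|\Delta|^2+3|\Delta|^4$$
to one step of (3). For small $\gamma_*$ it gives
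$$S_{k+1}\le(1-4m\gamma_k)S_k+C\gamma_k(1+S_k^{3/4})+C\gamma_k^2(1+S_k)\le(1-m\gamma_k)S_k+C\gamma_k.$$
Thus $S_k\le\max\{S_0,C/m\}$ for all $k$, and (24) finishes the proof. ∎

## Appendix H. Comparison with Related Work

**Joint entropy methods.** Banerjee et al. [2024] introduced the entropy of the joint particle law relative to $\pi^{\otimes M}$ into the analysis of SVGD. Banerjee and Kim [2026] extended it to the noisy dynamics, and theirs is the closest earlier work. Their identity corresponds to the level $n=M$ of our hierarchy, and our bound on the terms $2\le j\le n$ uses the same positivity of the Stein kernel.

Integrating their identity gives a Fisher information of order $1/M$ per particle in continuous time. The lower levels of the hierarchy are what give $1/M^2$. Banerjee and Kim also allow kernels that are not translation invariant, and they compare the particles with the evolving mean-field law. We do not address either question.

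**Entropy hierarchies.** Sharp marginal rates through an entropy hierarchy are due to Lacker [2023]. The time-uniform version of Lacker and Le Flem [2023] uses a log-Sobolev inequality and weak interaction. Wang [2024] and Grass et al. [2024] brought the Fisher information of the next level into the hierarchy. Wang closes his by a weighted sum over levels, under a smallness condition. Grass et al. [2025] prove sharp propagation of chaos in Fisher information for smooth interactions.

Our addition is the treatment of the terms $j>n$ in Appendix B. Exchangeability around the common set $S_0$ gives the leading term a favorable sign, up to $J_n/M$, and leaves only an increment of Fisher information.

**Discretization.** The interpolation argument follows Vempala and Wibisono [2019]. Averaged Fisher information as a criterion for non-log-concave sampling is due to Balasubramanian et al. [2022], and the first bound of Lemma 9 is from Chewi et al. [2022]. The idea that injected Gaussian noise masks minibatch noise appears in Li and Wang [2022] and Das et al. [2023]; the former also compare two independent batches. The damped kernel of Section 4.1 lets us apply these ideas to the non-Lipschitz Stein force without tail assumptions on the target.
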